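# How Fast May the Hessian Drift? Optimal Amortization of Hessian Inverse Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel methods such as LancBiO apply each of a sequence of changing Hessians to a few vectors, and try to accumulate Krylov accuracy across outer iterations. We determine how much accuracy can be accumulated. Suppose that the Hessians have spectrum in $[\mu,\kappa\mu]$ and change by at most $\rho\mu$ per iteration. Suppose also that the Hessian inverse vector product moves by at most $\sigma$, and that $p$ products with the current Hessian are allowed. For $K=\kappa/p^2$ above an absolute constant, the minimax tracking error is
$$\Theta\Big(\sigma\min\big\{K,\ K^{1/2}+K^{5/7}\rho^{3/7}+(K\rho)^{2/3}\big\}\Big).$$
The lower bound holds for all randomized algorithms. The upper bound is attained by a deterministic method that stores $O(1)$ vectors and extracts a descent direction from the drift itself. As a consequence, the best tracking error can be polynomially larger than $\sigma$ times the best convergence time for a stationary solution.

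## 1 Introduction

A bilevel problem minimizes $f(x,y^*(x))$, where $y^*(x)$ minimizes a strongly convex function $g(x,\cdot)$. At an iterate $(x_k,y_k)$, implicit differentiation estimates the hyper-gradient by $\nabla_xf-\nabla^2_{xy}g\,v_k$, where
$$v_k\approx v_k^*:=A_k^{-1}b_k,\qquad A_k=\nabla^2_{yy}g(x_k,y_k),\qquad b_k=\nabla_yf(x_k,y_k).$$
This linear system changes at every outer iteration. Its cost is usually shared between iterations in one of two ways.

**Carrying the solution:** SOBA (Dagréou et al., 2022) and AmIGO (Arbel and Mairal, 2022) start one or several solver steps from $v_{k-1}$.

**Carrying the recurrence:** LancBiO (Yang, Gao and Yuan, 2025) continues a Lanczos recurrence while the matrix changes, with about one product per Hessian.

The second approach aims to replace $\kappa$ by $\sqrt\kappa$. Its published analysis needs the Hessian to change by $O(\mu/m^3)$ over an epoch of $m$ steps. For $m\asymp\sqrt\kappa$ and a change of $\rho\mu$ per step, this means $\rho=O(\kappa^{-2})$. We ask what the actual limit is:

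> *If each Hessian can be applied only while it is current, how does the best achievable accuracy depend on the speed at which the Hessian changes?*

### 1.1 Contributions

First, we answer this question up to absolute constants (Theorem 3.8). With $p$ products per iteration and $K=\kappa/p^2$, there are four regimes.

| Drift | Minimax error divided by $\sigma$ |
|---|---|
| $\rho\le K^{-1/2}$ | $K^{1/2}$ |
| $K^{-1/2}\le\rho\le K^{1/5}$ | $K^{5/7}\rho^{3/7}$ |
| $K^{1/5}\le\rho\le K^{1/2}$ | $(K\rho)^{2/3}$ |
| $\rho\ge K^{1/2}$ | $K$ |

For $p=1$, full acceleration is therefore possible exactly when $\rho=O(\kappa^{-1/2})$. Once $\rho\gtrsim\sqrt\kappa$, no method improves on a gradient step by more than a constant factor.

Second, we give an optimal method, *drift-corrected sweeps* (DCS). It has fixed coefficients and does not need to know $\sigma$.

Third, we separate tracking from convergence. The familiar recursion $\mathrm{err}_{k+1}\le(1-1/\tau)\,\mathrm{err}_k+\sigma$ suggests that a convergence time $\tau$ yields a tracking error $\tau\sigma$. At $\rho=1$, however, a stationary solution can be found with $\tau=O(K^{2/3})$, while every algorithm has tracking error $\Omega(K^{5/7}\sigma)$ (Corollary 3.9).

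### 1.2 Related Work

**Tracking:** The closest work is Madden, Becker and Dall'Anese (2020). They show that online gradient descent has tracking error $\Theta(\kappa\sigma)$, and prove an $\Omega(\sqrt\kappa\,\sigma)$ lower bound for span-based methods. They match this bound with a Nesterov method that keeps querying an old function. Theorem 3.8 gives the price of losing that access. We know of no earlier sharp result for this setting.

**Acceleration with changing matrices:** For consensus, where the target is stationary, Dvinskikh et al. (2026) show that a restarted Chebyshev recurrence stays fully accelerated under normalized drift $O(\kappa^{-3/2})$. This corresponds to our first regime. Pasechnyuk-Vilensky and Takáč (2026) study how Hessian variation amplifies the terminal error of Chebyshev methods.

**Lower bounds:** Our construction uses the classical tridiagonal chain (Nesterov, 2004). The idea of a bottleneck that moves ahead of the algorithm comes from time-varying networks (Kovalev et al., 2021; Metelev et al., 2023). To handle randomization, we use random rotations (Carmon et al., 2020) and adaptive conditioning of Gaussian matrices (Simchowitz et al., 2018). The randomized complexity of a single fixed system was determined by Dereziński, Epperly and Meyer (2026).

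## 2 Sweep-based Algorithms

We rescale so that $\mu I\preceq A_k\preceq I$ with $\mu=1/\kappa$. The products are numbered $t=0,1,2,\dots$, and $A^{(t)},b^{(t)},v^{(t)}$ denote $A_k,b_k,v_k^*$ for $k=\lfloor t/p\rfloor$.

### 2.1 Why restarts: the Sweep subroutine

**Algorithm 1: $\mathrm{Sweep}_N(w,r)$**

1. Set $w_{-1}=w_0=w$.
2. For $s=0,\dots,N-2$, using the system $(A,b)$ that is current at that moment, set
$$w_{s+1}=2w_s-w_{s-1}-(Aw_s-b-r).$$
3. Return $\frac1N\sum_{s=0}^{N-1}w_s$.

For a fixed system and $r=0$, a sweep multiplies the error by a normalized Chebyshev polynomial of the second kind. When $N\le\sqrt\kappa$, it contracts the error by a factor $1-\Omega(N^2/\kappa)$. Longer sweeps gain more per product, but they also see more drift.

### 2.2 Why drift correction: the DCS framework

Let $e$ be the error at the start of an epoch, and let $f_t=(A^{(t)}-A^{(0)})e$. By symmetry, every vector $u$ satisfies
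$$\big\langle e,(A^{(t')}-A^{(t)})u\big\rangle=\langle f_{t'}-f_t,\ u\rangle .$$
Thus, if $u$ predicts the next increment of $f$, applying two successive Hessians to $u$ produces a descent direction for $\|e\|^2$.

A long sweep is harmed mainly by steady growth of $f_t$, and steady growth can be predicted from the past. The difficulty is that the observed residual mixes $f_t$ with the motion of the solution. DCS uses short sweeps to filter out that motion.

**Algorithm 2: one epoch of DCS**

The inputs are an anchor $\bar v$, integers $j\ge\max\{2,p\}$ and $n\ge1$, and a constant $\Gamma$. Put $m=nj$. The epoch uses $2m$ products, numbered locally from $0$. Steps 2 and 3 are interleaved.

1. At $t=0$, compute $r=A^{(0)}\bar v-b^{(0)}$.
2. At $t=2,4,\dots,2m-2$, compute $\hat v=\mathrm{Sweep}_m(\bar v,0)$.
3. Set $\check v_0=\bar v$ and $u_0=z=0$. Split the odd times into $n$ consecutive groups of size $j$. In group $i$, use the first $j-1$ products to compute
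$$\check v_i=\mathrm{Sweep}_j(\check v_{i-1},r),\qquad u_i=(1-i/n)(\check v_{i-1}-\check v_i).$$
At the last time $t_i=2ij-1$ of the group, add $A^{(t_i)}(u_{i-1}-u_i)$ to $z$.
4. The next anchor is
$$\bar v^+=\tfrac12\hat v+\tfrac12(\bar v-\gamma z),\qquad \gamma=\Gamma n^4(j^2-1)/6 .$$

The output $v_k$ is the latest anchor available at the end of outer iteration $k$.

### 2.3 Relation to existing algorithms

The call $\mathrm{Sweep}_2(v,0)$ is a gradient step, as in SOBA. Running $\mathrm{Sweep}_{p+1}$ once per outer iteration is a warm-started inner loop, as in AmIGO. DCS shares with LancBiO the use of epochs, a residual computed at the anchor, and a three-term recurrence that runs through several Hessians. The correction $z$ has no counterpart in these methods.

## 3 Theoretical Analysis

We state the model, the two halves of the argument, and then the main theorem. All proofs are in the appendices. The symbols $c,C,\lesssim,\asymp,O(\cdot)$ involve only absolute constants, and norms are Euclidean or spectral.

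**Assumption 3.1.** The matrices $A_k$ are symmetric, and
$$\mu I\preceq A_k\preceq I,\qquad \|A_{k+1}-A_k\|\le\rho\mu,\qquad \|v_{k+1}^*-v_k^*\|\le\sigma .$$

If $\nabla^2_{yy}g$ is $L_{gyy}$-Lipschitz and $(x_k,y_k)$ moves by at most $s$ per iteration, one may take $\rho=L_{gyy}s/\mu$.

**Definition 3.2.** In iteration $k$, an *algorithm* receives $b_k$, makes $p$ adaptive products with $A_k$, and outputs $v_k$. It knows all parameters and may use randomness and unlimited memory. The minimax error is
$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{\text{sequences}}\ \sup_k\ \mathbb E\|v_k-v_k^*\| .$$
The sequences have arbitrary finite dimension, satisfy Assumption 3.1, and start at $v_0^*=0$.

### 3.1 Properties of an Epoch

Put $\delta=\rho\mu/p$ and $\nu=\sigma/p$. For $l\ge p$, any stretch of at most $l$ steps satisfies
$$\sum\|A^{(t+1)}-A^{(t)}\|\le2l\delta,\qquad \sum\|v^{(t+1)}-v^{(t)}\|\le2l\nu .\tag{1}$$
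We require, for a sufficiently small absolute constant $c_0$,
$$m^2\mu\le1,\qquad m^3\delta\le c_0,\qquad m^3j\delta^2\le c_0\mu .\tag{2}$$

Within an epoch, let $e=\bar v-v^{(0)}$ and $f_t=(A^{(t)}-A^{(0)})e$. Define the reference matrix
$$\bar A=\frac{\sum_{l=0}^{m-2}W_lA^{(2l+2)}}{\sum_{l=0}^{m-2}W_l},\qquad W_l=\frac{(m-l)(m-l-1)}{2m}.$$
Let $P$ be the spectral projector of $\bar A$ for the interval $[0,1/(mj)]$, and put
$$R=\frac1n\sum_{i=1}^n\|Pf_{t_i}\|,\qquad \zeta=j^3\delta\|e\|+j\nu .$$
The first lemma bounds the damage done to the long sweep in terms of $R$.

**Lemma 3.3.** Under (2), there is a vector $\hat e$ with $\|\hat v-v^{(0)}-\hat e\|\lesssim m\nu$ and
$$\|\hat e\|^2\le(1-cm^2\mu)\|e\|^2+C(m^4R^2+n^5\zeta^2).$$

The second lemma shows that $z$ is useful whenever $R$ is large.

**Lemma 3.4.** Under (2), there is a number $U\ge0$ with
$$j^2R\lesssim U+\zeta,\qquad \|z\|\lesssim m\delta(U+\zeta),\qquad \tfrac{j^2-1}{3}\langle e,z\rangle\ge U^2-Cn\zeta^2 .$$

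**Proposition 3.5.** There are absolute constants $\Gamma$ and $c_0$ such that, under (2), DCS started at any $\bar v_0$ satisfies
$$\|v_k-v_k^*\|\lesssim \exp(-cpmk/\kappa)\,\|\bar v_0-v_0^*\|+\frac\sigma p\Big(\frac\kappa m+\sqrt\kappa\,n^{3/2}\Big).$$

DCS is deterministic, so this bound also holds when the systems depend on earlier outputs, as they do in a bilevel method.

### 3.2 Hard Sequences

Let $E_r\subseteq\mathbb R^N$ be the span of the first $r$ coordinate vectors. A *chain* is a sequence $(A_k,b_k)_{k=0}^\tau$ that satisfies Assumption 3.1, has $b_0=0$, and admits integers $r_k$ with
$$r_{k+1}\ge r_k+p,\qquad b_k\in E_{r_k},\qquad A_kE_r\subseteq E_{r+1}\ \text{ for } r_k\le r<r_k+p .$$
Its *hidden norm* is $\operatorname{dist}(v_\tau^*,E_{r_\tau+p})$. Put
$$\ell_0=\min\{(K^2/\rho^3)^{1/7},\ (K/\rho^2)^{1/3}\},$$
with $\ell_0=\infty$ when $\rho=0$.

**Lemma 3.6.** There are absolute constants $c_1\le1\le C_1$ such that the following hold for all sufficiently large $K$.

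(a) Some chain with a constant matrix has hidden norm $\gtrsim\sigma\sqrt K$.

(b) For each integer $m$ with $C_1\ell_0\le m\le c_1\sqrt K$, some chain has hidden norm $\gtrsim\sigma K/m$.

**Lemma 3.7.** If $\kappa\ge8$, then $\mathcal E$ is at least one quarter of the hidden norm of any chain.

### 3.3 Minimax Analysis

**Theorem 3.8.** There is an absolute constant $K_0$ such that, for all $p\ge1$, $\rho\ge0$, $\sigma\ge0$ and $K=\kappa/p^2\ge K_0$,
$$\mathcal E\asymp\sigma\,\Phi,\qquad \Phi:=\min\big\{K,\ K^{1/2}+K^{5/7}\rho^{3/7}+(K\rho)^{2/3}\big\}.$$

**Corollary 3.9.** Let $\rho=1$ and let $K$ be sufficiently large. If $\sigma=0$, DCS can be tuned so that
$$\|v_k-v_k^*\|\lesssim\exp(-ck/K^{2/3})\,\|\bar v_0-v_0^*\| .$$
If $\sigma>0$, every algorithm has worst-case error $\gtrsim K^{5/7}\sigma$.

**Remark 3.10.** The theorem concerns the linear systems. It does not give an end-to-end bilevel complexity, and it does not assert that LancBiO is optimal. It treats $\rho$ and $\sigma$ as independent. The last three regimes are relevant when the solution moves much more slowly than the worst-case estimate $\rho\|v_k^*\|$.

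## References

- M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. ICLR, 2022.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- M. Dagréou, P. Ablin, S. Vaiter and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
- D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.
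- L. Madden, S. Becker and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.
- D. Metelev, A. Rogozin, D. Kovalev and A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- D. Pasechnyuk-Vilensky and M. Takáč. Chebyshev-exact acceleration under Hessian variation, I: Sine-Jacobi method. arXiv:2606.16671, 2026.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- Y. Yang, B. Gao and Y. Yuan. LancBiO: Dynamic Lanczos-aided bilevel optimization via Krylov subspace. ICLR, 2025; arXiv:2404.03331.

# Appendix

## A Properties of a Sweep

Write $\lambda=2-2\cos\theta\in[0,1]$, so that $0\le\theta\le\pi/3$. Define the following polynomials in $\lambda$:
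$$S_s=\frac{\sin s\theta}{\sin\theta},\qquad V_s=S_{s+1}-S_s=\frac{\cos(s+\frac12)\theta}{\cos\frac\theta2},$$
$$F_N=\frac{S_N}N=\frac1N\sum_{s<N}V_s,\qquad M_N=\frac{1-F_N}\lambda .$$

**Lemma A.1.** For $s\ge0$ and $N\ge2$:

(i) $|S_s|\le\min\{s,2/\sqrt\lambda\}$, $|V_s|\le2$, and $\lambda\sum_{l=1}^sS_l=1-V_s$. Hence $|1-V_s|\lesssim\min\{1,s^2\lambda\}$.

(ii) $-\frac12\le F_N\le1$ and $1-F_N\asymp\min\{1,N^2\lambda\}$.

(iii) $M_N(0)=(N^2-1)/6$ and $|M_N-M_N(0)|\lesssim N^2(1-F_N)$.

*Proof.* Part (i) follows from $\sin\theta=\sqrt\lambda\cos(\theta/2)$ and $V_s-V_{s-1}=-\lambda S_s$.

For (ii), note that $F_N$ is the mean of $\cos((N-1-2l)\theta)$ over $0\le l<N$, and the mean of $(N-1-2l)^2$ is $(N^2-1)/3$. If $N\theta\le\pi$, then $F_N\ge0$ and $1-F_N\asymp N^2\theta^2$. Otherwise $|F_N|\le1/(N\sin\theta)\le\frac12$.

For (iii), when $N\theta\le1$ use the expansions $1-F_N=(N^2-1)\theta^2/6+O(N^4\theta^4)$ and $\lambda=\theta^2+O(\theta^4)$. When $N\theta>1$, use $M_N\lesssim N^2$ and $1-F_N\gtrsim1$. ∎

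From now on, these polynomials are evaluated at $\bar A$.

**Lemma A.2.** Suppose $\|D_s\|\le N^{-2}$, $w_{-1}=w_0$, and
$$w_{s+1}=2w_s-w_{s-1}-(\bar A+D_s)w_s-\phi_s .\tag{3}$$
Then
$$w_s=V_sw_0-\sum_{l<s}S_{s-l}(D_lw_l+\phi_l),\tag{4}$$
and $\max_{s<N}\|w_s\|\lesssim\|w_0\|+N^2\max_s\|\phi_s\|$.

If moreover $w_0=0$ and $\phi_s=(\bar A+D_s)a_s$ with $\|a_0\|+\sum_s\|a_{s+1}-a_s\|\le\Sigma$, then $\max_{s<N}\|w_s\|\lesssim\Sigma$.

*Proof.* Formula (4) follows by induction from $S_{s+1}=(2-\lambda)S_s-S_{s-1}$. The terms containing $D_lw_l$ have total norm at most $\frac12\max\|w_l\|$ and can be absorbed. This gives the first bound.

For the second, write $S_{s-l}\bar A=V_{s-l-1}-V_{s-l}$. Summation by parts gives $\|\sum_lS_{s-l}\bar Aa_l\|\lesssim\Sigma$. Also $\|\sum_lS_{s-l}D_la_l\|\le\Sigma$. ∎

In Appendices B–D we put $\varepsilon=4m\delta$ and $\eta=m^2\varepsilon\le4c_0\le1$. By (1), every matrix of the epoch is within $\varepsilon$ of $\bar A$. By convexity, $\mu I\preceq\bar A\preceq I$.

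## B Proof of Lemma 3.3

Let $D_l=A^{(2l+2)}-\bar A$. Then
$$\|D_l\|\le\varepsilon,\qquad \sum_l\|D_{l+1}-D_l\|\le\varepsilon,\qquad \sum_lW_lD_l=0 .\tag{5}$$
Let $e_s$ solve (3) with $e_0=e$ and $\phi=0$, and let $\hat e$ be the mean of $e_0,\dots,e_{m-1}$. The actual iterates, minus $v^{(0)}$, solve the same recurrence with $\phi_l=(\bar A+D_l)(v^{(0)}-v^{(2l+2)})$. Lemma A.2 and linearity give $\|\hat v-v^{(0)}-\hat e\|\lesssim m\nu$.

By (4),
$$\hat e=F_me-\psi,\qquad \psi=\sum_lG_lD_le_l,\qquad G_l=\frac1m\sum_{s=1}^{m-1-l}S_s .$$
The polynomial $G_l$ takes the value $W_l$ at $\lambda=0$.

Put $\omega=(mj)^{-1/2}\ge1/m$ and $P^\perp=I-P$. Define
$$X^2=\langle e,\min\{1,m^2\bar A\}e\rangle,\qquad H=m\sum_l\|PD_le\|+\frac{m\varepsilon}\omega\|e\|,\qquad H'=H+\eta X .$$
Then $X^2\ge m^2\mu\|e\|^2$ and $\|P^\perp e\|\le X$. The vectors $q_l=D_lPe$ therefore satisfy $m\sum_l\|Pq_l\|\le H'$.

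**Step 1: a test inequality.** Call a sequence $(\beta_l)$ *$B$-bounded* if $\|P\beta_l\|\le B$ and $\|\sum_{l<s}P^\perp\beta_l\|\le B/\omega$ for all $l$ and $s$. For such a sequence and any monotone weights $a_l\in[0,m]$,
$$\Big|\sum_la_l\langle q_l,\beta_l\rangle\Big|\lesssim H'B .\tag{6}$$
The contribution of $P\beta_l$ is bounded directly. For $P^\perp\beta_l$, sum by parts: by (5), both the maximum and the total variation of $a_lq_l$ are $O(m\varepsilon\|e\|)$.

**Step 2: the iterates.** Write $e_s=Pe+\beta_s$. By (4),
$$\beta_s=(V_se-Pe)-\sum_{l<s}S_{s-l}q_l-\sum_{l<s}S_{s-l}D_l\beta_l .$$
The first term is $O(X)$ by Lemma A.1(i). The second is $O(H')$, because $\|S_{s-l}P\|\le m$ and $\|S_{s-l}P^\perp\|\le2/\omega$. The third has norm at most $\frac\eta2\max\|\beta_l\|$. Since $\psi$ is the mean over $s$ of the two sums added together,
$$\max_s\|\beta_s\|\lesssim X+H,\qquad \|\psi\|\lesssim H' .$$

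Summing (4) over $s<s'$ gives
$$\sum_{s<s'}P^\perp\beta_s=S_{s'}P^\perp e-\sum_{l<s'}\Big(\sum_{s=1}^{s'-1-l}S_s\Big)P^\perp D_le_l .$$
The inner sum has norm at most $3/\omega^2$ on the range of $P^\perp$, and $\|e_l\|\lesssim\|e\|$. The right side is therefore $O(X/\omega+m\varepsilon\|e\|/\omega^2)$. Hence $(\beta_l)$ is $O(X+H)$-bounded.

**Step 3: the cross term.** Write $G_le=W_lPe+m\alpha_l$. Since $|S_s-s|\lesssim m\min\{1,m^2\lambda\}$ for $s\le m$, we have $\|P\alpha_l\|\lesssim X$. Also $\|P^\perp\alpha_l\|\lesssim X/(m\omega)$. Thus $(\alpha_l)$ is $O(X)$-bounded and $\|\alpha_l\|\lesssim X$. Now
$$\langle e,\psi\rangle=\sum_lW_l\langle Pe,D_lPe\rangle+\sum_lW_l\langle q_l,\beta_l\rangle+m\sum_l\langle q_l,\alpha_l\rangle+m\sum_l\langle\alpha_l,D_l\beta_l\rangle .$$
The first sum vanishes by (5). Inequality (6) applies to the next two, and the last is $O(\eta X(X+H))$. Therefore $|\langle e,\psi\rangle|\lesssim H'(X+H)$.

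**Step 4: assembling the estimates.** Lemma A.1(ii) gives $\|F_me\|^2\le\|e\|^2-cX^2$ and $\|(I-F_m)e\|\lesssim X$. Hence
$$\|\hat e\|^2\le\|e\|^2-cX^2+C(H+\eta X)(X+H)\le\|e\|^2-\tfrac c2X^2+C'H^2,$$
provided $c_0$ is small.

It remains to bound $H$. The vector $D_le$ is $f_{2l+2}$ minus the $W$-weighted mean of the vectors $f_{2l'+2}$. The normalized weights are $O(1/m)$, since $\sum_lW_l=(m^2-1)/6$. Comparing each even time in $(2(i-1)j,2ij]$ with $t_i$, we obtain
$$\sum_l\|PD_le\|\lesssim\sum_l\|Pf_{2l+2}\|\lesssim mR+mj\delta\|e\| .$$
Finally, $m\varepsilon\|e\|/\omega=4n^{5/2}j^3\delta\|e\|$. So $H\lesssim m^2R+n^{5/2}\zeta$, which proves the lemma. ∎

## C Proof of Lemma 3.4

Write $F=F_j$, $Q=I-F$, $M=M_j$ and $M_0=(j^2-1)/6$. Put
$$t_0=0,\qquad d_t=v^{(t)}-v^{(0)},\qquad h_i=\check v_i-\bar v-d_{t_i},\qquad \Delta_i=f_{t_{i+1}}-f_{t_i}.$$
Then $h_0=0$. By (1), $j^2\|\Delta_i\|\lesssim\zeta$ and $j^2\|f_t\|\lesssim n\zeta$.

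**Step 1: one short sweep.** We claim that
$$h_i=Fh_{i-1}-Mf_{t_i}+\xi_i,\qquad \|\xi_i\|\lesssim\zeta .\tag{7}$$
At a point $w$, the sweep evaluates
$$A^{(t)}w-b^{(t)}-r=A^{(t)}(w-\bar v-d_t)+f_t .$$
In group $i$, its iterates minus $\bar v+d_{t_{i-1}}$ therefore solve (3). The initial value is $h_{i-1}$ and the forcing is
$$f_{t_i}+(f_t-f_{t_i})-A^{(t)}(d_t-d_{t_{i-1}}).$$
By Lemma A.2, the last two terms change the output by $O(\zeta)$. By (4), the initial value and the constant term produce
$$Fh_{i-1}-Mf_{t_i}+O\big(j^2\varepsilon(\|h_{i-1}\|+j^2\|f_{t_i}\|)\big).$$
We have $j^2\varepsilon\le n^{-2}$ and $\|d_{t_i}-d_{t_{i-1}}\|\lesssim\zeta$, so $\|\xi_i\|\lesssim\zeta+\|h_{i-1}\|/n^2$. It follows that
$$\|h_i\|\le(1+C/n^2)\|h_{i-1}\|+Cn\zeta .$$
Thus $\|h_i\|\lesssim n^2\zeta$ for $i\le n$, and (7) follows.

**Step 2: the filtered residual.** Set $g_0=\xi_0=0$, and for $i\ge1$ set $g_i=Qh_{i-1}+Mf_{t_i}$. Define $U^2=\frac1n\sum_{i=1}^n\|g_i\|^2$. By (7), $h_i=h_{i-1}-g_i+\xi_i$, so
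$$u_i=(1-i/n)g_i+O(\zeta).\tag{8}$$
The same identity gives $g_{i+1}=g_i-Qg_i+Q\xi_i+M\Delta_i$ for $0\le i<n$. Lemma A.1(iii) lets us write $M=M_0I+QJ$ with $\|J\|\lesssim j^2$. With $\xi_i'=\xi_i+J\Delta_i$, this yields
$$g_{i+1}=g_i-Qg_i+Q\xi_i'+M_0\Delta_i,\qquad \|\xi_i'\|\lesssim\zeta .\tag{9}$$
Summing (9) gives
$$M_0f_{t_i}=g_i+Q\sum_{l<i}(g_l-\xi_l').$$
Since $\|PQ\|\lesssim j^2/(mj)=1/n$, applying $P$ and averaging over $i$ proves $j^2R\lesssim U+\zeta$.

**Step 3: the correction.** Because $u_0=u_n=0$,
$$z=\sum_{i=1}^{n-1}\big(A^{(t_{i+1})}-A^{(t_i)}\big)u_i,\qquad \langle e,z\rangle=\sum_{i=1}^{n-1}\langle\Delta_i,u_i\rangle .$$
By (1) and (8), $\|z\|\lesssim m\delta(U+\zeta)$.

Since $0\preceq Q\preceq\frac32I$, we have $\langle g,Qg\rangle\ge\frac23\|Qg\|^2$. Squaring (9) therefore gives
$$\|g_{i+1}\|^2-\|g_i\|^2-2M_0\langle g_i,\Delta_i\rangle\le-\tfrac13\|Qg_i\|^2+C\zeta\|Qg_i\|+C\zeta^2\le C'\zeta^2 .$$
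Sum over $i<l$, average over $l=1,\dots,n$, and use (8):
$$U^2\le2M_0\sum_{i=1}^{n-1}\Big(1-\frac in\Big)\langle g_i,\Delta_i\rangle+Cn\zeta^2\le2M_0\langle e,z\rangle+C'n\zeta^2 .\qquad ∎$$

## D Proof of Proposition 3.5

Lemma 3.4 gives $m^2R\lesssim n^2(U+\zeta)$ and $\gamma\|z\|\lesssim\Gamma\eta n^2(U+\zeta)$. The two lemmas then imply
$$\|\hat e\|^2\le(1-cm^2\mu)\|e\|^2+Cn^4U^2+Cn^5\zeta^2,$$
$$\|e-\gamma z\|^2\le\|e\|^2-\Gamma n^4U^2+C\Gamma n^5\zeta^2+C\Gamma^2\eta^2n^4(U^2+\zeta^2).$$
The constants here do not depend on $\Gamma$, and they remain valid when $c_0$ is decreased.

Take $\Gamma=C+1$, and then take $c_0$ so small that $C\Gamma^2\eta^2\le1$. In the sum of the two inequalities, the coefficient of $U^2$ is then nonpositive. By convexity, $\tilde e=\frac12\hat e+\frac12(e-\gamma z)$ satisfies, with new constants,
$$\|\tilde e\|^2\le(1-cm^2\mu)\|e\|^2+Cn^5\zeta^2 .$$
Moreover,
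$$n^5\zeta^2\le2m^5j\delta^2\|e\|^2+2n^3m^2\nu^2 .$$
The last condition in (2) absorbs the first term, after decreasing $c_0$ once more.

The next anchor has error $e^+=\bar v^+-v^{(2m)}=\tilde e+O(m\nu)$. Young's inequality, with parameter a small multiple of $m^2\mu$, gives
$$\|e^+\|^2\le(1-cm^2\mu)\|e\|^2+C(n^3m^2+\kappa)\nu^2 .$$
When this recursion is iterated, the inhomogeneous terms sum to $O((\kappa n^3+\kappa^2/m^2)\nu^2)$. At least $pk/(2m)-1$ epochs are complete at the end of iteration $k$. Using the latest anchor adds an error $O(m\nu)$, and $m\le\kappa/m$. ∎

## E Proof of Lemma 3.6

In this appendix, $m$ and $j$ are parameters of the construction. Split the sites $1,\dots,N$, where $N=8p\tau$, into consecutive *cells* $0,\dots,4\tau-1$ of $2p$ sites each. Let $q(i)$ be the cell of site $i$. Put $\chi_i=1$ on the first $p$ sites of each cell and $\chi_i=0$ on the others. Let $\Lambda$ be the path Laplacian, so that $x^\top\Lambda x=\sum_i(x_{i+1}-x_i)^2$.

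For $0\le k\le\tau$, put $q_k=\tau+k$ and $r_k=2pq_k+p$. We will construct matrices $B_k$ and vectors $h^k\in[\frac12,\frac32]^N$ with
$$6\mu I\preceq B_k\preceq6I,\qquad \|B_{k+1}-B_k\|\le6\rho\mu,\qquad \|h^{k+1}-h^k\|\lesssim\sqrt N/\tau,\tag{10}$$
$$B_kh^k\in E_{r_k},\qquad B_kE_r\subseteq E_{r+1}\ \text{ for } r\le r_k+p .\tag{11}$$

Given these, set $A_k=B_k/6$, $v_k^*=c\sigma k\,h^k/\sqrt N$ and $b_k=A_kv_k^*$. For a small absolute $c$, this is a chain. At least $N/4$ sites lie beyond $r_\tau+p$, so its hidden norm is $\gtrsim\sigma\tau$.

**Part (a).** Take $\tau=\lfloor\sqrt K/20\rfloor$, $h^k=\mathbf 1$ and $B_k=\Lambda+e_1e_1^\top$, where $e_1$ is the first coordinate vector. Then $B_k\mathbf 1=e_1$. By Cauchy–Schwarz, $x_i^2\le N\,x^\top B_kx$ for every $i$. Hence $B_k\succeq N^{-2}I\succeq6\mu I$. The other conditions are immediate.

**Part (b).** Put
$$\tau=\lfloor c_2K/m\rfloor,\qquad j=\lfloor(m^5/K)^{1/3}\rfloor,\qquad a=(pm)^{-2},$$
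where $c_2\le1$ is fixed in Step 2. If $c_1$ is small enough, then
$$6j\le m\le\tau,\qquad j^3\tau\le m^4 .\tag{12}$$

**Step 1: the construction.** If $j=0$, let $\Omega\equiv0$. Otherwise, let $\Omega$ be the even, piecewise linear function with $\Omega(0)=1$, $\Omega(j)=-\frac12$, and $\Omega(q)=0$ for $q\ge2j$. In both cases $\sum_{q\in\mathbb Z}\Omega(q)=0$ and $\sum_q|\Omega(q)|\le2j$.

Define $h=h^k$ by setting $h_i=1$ at the left end and
$$h_{i+1}-2h_i+h_{i-1}=a\chi_i\,\Omega(q(i)-q_k).$$
The right side has zero sum. It is symmetric about the midpoint of the first half of cell $q_k$, so it also has zero first moment. Thus $h=1$ outside an interior interval of at most $8pj$ sites, and
$$|h_{i+1}-h_i|\le2apj,\qquad |h_i-1|\le16j^2/m^2\le\tfrac12 .\tag{13}$$

Let $T_k=\Lambda+a\operatorname{diag}(\chi_i/h_i)$. Then $\pi:=T_kh$ has the nonnegative entries
$$\pi_i=a\chi_i\big(1-\Omega(q(i)-q_k)\big).$$
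Call a site *left* if $q(i)\le q_k$, and *right* otherwise. Let $w=w^k$ agree with $\pi$ on the right sites and vanish on the left sites. Define
$$B_k=T_k-\frac{ww^\top}{\langle w,h\rangle}.$$
Then $B_kh=\pi-w\in E_{r_k}$. The vector $w$ is orthogonal to $E_{r_k+p}$ and $T_k$ is tridiagonal, so (11) holds. Also $B_k\preceq T_k\preceq6I$.

**Step 2: the smallest eigenvalue.** Write $x_i=h_i\phi_i$ and $\bar\phi=\langle w,x\rangle/\langle w,h\rangle$. Put $\psi_i=\phi_i$ on the left and $\psi_i=\phi_i-\bar\phi$ on the right. Expanding the squares gives the ground-state identity
$$\mathcal Q:=x^\top B_kx=\sum_ih_ih_{i+1}(\phi_{i+1}-\phi_i)^2+\sum_ih_i\pi_i\psi_i^2 .$$

Call a site *good* if $\chi_i=1$ and $|q(i)-q_k|\ge j$. At a good site, $\pi_i\ge a$. Map each site $i$ to a good site $i'$ on the same side, as follows. Shift by $-p$ if $\chi_i=0$, and then shift outward by $j$ cells if $|q(i)-q_k|<j$. This map is at most four-to-one, and $|i-i'|\lesssim pm$. By Cauchy–Schwarz,
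$$\psi_i^2\le2\psi_{i'}^2+2|i-i'|\sum_{\text{edges between }i\text{ and }i'}(\phi_{l+1}-\phi_l)^2 .$$
Each edge is used $O(pm)$ times, so $\|\psi\|^2\lesssim(pm)^2\mathcal Q$.

For each of the last $2pm$ left sites $i$,
$$\bar\phi=\psi_i-\psi_{i+2pm}+(\phi_{i+2pm}-\phi_i).$$
Squaring and averaging over these sites gives $\bar\phi^2\lesssim pm\,\mathcal Q$. Therefore
$$\|x\|^2\lesssim\|\psi\|^2+N\bar\phi^2\lesssim p^2m\tau\,\mathcal Q\le c_2\kappa\,\mathcal Q .$$
The implied constant does not depend on $c_2$. A small choice of $c_2$ thus gives $B_k\succeq6\mu I$.

**Step 3: the drift.** The vector $h^{k+1}$ is $h^k$ translated by $2p$ sites. By (13), their difference has entries $O(j/m^2)$ and is supported on $O(pj)$ sites. Using (12),
$$\|h^{k+1}-h^k\|\lesssim\sqrt{p/\tau}\lesssim\frac{\sqrt N}\tau,\qquad \|T_{k+1}-T_k\|\lesssim\frac{aj}{m^2}\lesssim\frac a{\sqrt{\tau(j+1)}} .$$

For $j\ge1$, the function $(1-\Omega(q))\mathbf 1_{q>0}$ is $O(1/j)$-Lipschitz, because $\Omega(0)=1$. It varies only on $[0,2j]$. For $j=0$, it has a single unit jump. In both cases,
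$$\|w^{k+1}-w^k\|\lesssim a\sqrt{p/(j+1)} .$$
We also have $\|w\|\asymp a\sqrt N$, $\|h\|\asymp\sqrt N$ and $\langle w,h\rangle\asymp aN$. So the rank-one term changes by
$$O\Big(\frac{\|w^{k+1}-w^k\|}{\sqrt N}+\frac{a\,\|h^{k+1}-h^k\|}{\sqrt N}\Big)=O\Big(\frac a{\sqrt{\tau(j+1)}}\Big).$$

Finally, $a=\mu K/m^2$, $\tau\asymp K/m$, and $j+1\ge\max\{1,(m^5/K)^{1/3}\}$. Hence
$$\|B_{k+1}-B_k\|\lesssim\mu\min\{(K/m^3)^{1/2},\ (K^2/m^7)^{1/3}\}\le C_1^{-3/2}\rho\mu,$$
where the last step uses $m\ge C_1\ell_0$. Taking $C_1$ large proves (10). ∎

## F Proof of Lemma 3.7

**Step 1: a random embedding.** Let $(A_k,b_k)_{k=0}^\tau$ be a chain in $\mathbb R^N$, extended by constants after time $\tau$. In $\mathbb R^N\oplus\mathbb R^D$, give the algorithm the systems
$$\mathsf O^\top(A_k\oplus Z_k)\mathsf O,\qquad \mathsf O^\top(b_k\oplus0),\qquad Z_k=\tfrac12I+\epsilon G_k .$$
Here $\mathsf O$ is Haar orthogonal. The $G_k$ are GOE matrices with off-diagonal variance $1/D$, independent of $\mathsf O$, and chosen as follows.

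- If $A_k$ is constant, use one common $G$ and take $\epsilon=\frac18$.
- Otherwise $\rho>0$. Use independent $G_0,\dots,G_\tau$, kept constant afterwards, and take $\epsilon=\min\{\frac18,\rho\mu/6\}$.

As $D\to\infty$, the event $\max_k\|G_k\|\le3$ has probability tending to one. On that event, Assumption 3.1 holds. All limits below are in probability and are uniform over algorithms.

We use two standard consequences of orthogonal invariance. First, suppose that $\mathsf O$ and $\mathsf O^\top$ have been evaluated adaptively, so that $\mathsf O^\top$ is known on a subspace $Y$. Then $\mathsf O$ is conditionally a uniform isometry from $(\mathsf O^\top Y)^\perp$ onto $Y^\perp$. Second, after adaptive products with a GOE matrix, its compression to the orthogonal complement of the queries is conditionally GOE with the same variance.

**Step 2: an invariant.** Let $\Pi$ project onto $\mathbb R^D$, and let $\Pi_r$ project onto the coordinates $r+1,\dots,N$. We maintain an index $r$ and a subspace $Y\supseteq E_r$ on which $\mathsf O^\top$ has been exposed. The subspace contains all rotated queries and answers so far, and its dimension is bounded independently of $D$. The invariant is
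$$\|\Pi_ry\|\le\theta\|\Pi y\|\quad\text{for all }y\in Y,\qquad\text{with }\theta\to0 .\tag{14}$$
It holds initially with $r=0$ and $Y=\{0\}$. Increasing $r$ and adding the new coordinate vectors to $Y$ preserves it.

It is also preserved when we add a vector $y$ with
$$\|\Pi y\|\le1,\qquad \operatorname{dist}(\Pi y,\Pi Y)\ge\epsilon/2,\qquad \|\Pi_ry\|\to0 .\tag{15}$$
Indeed, if $x=y_0+sy$ with $y_0\in Y$, then $|s|\le2\|\Pi x\|/\epsilon$. So $\theta$ increases by at most $2(\theta+\|\Pi_ry\|)/\epsilon$.

**Step 3: simulating the algorithm.** At the start of iteration $k$, raise $r$ to $r_k$. The right-hand side is then determined by the exposed data.

For a query $u$, the component of $\mathsf Ou$ orthogonal to $Y$ is either zero or has a uniformly random direction $y\in Y^\perp$. The projection of this unit vector onto the bounded-dimensional space $\mathbb R^N+\Pi Y$ tends to zero. Thus (15) holds with probability tending to one, and we add $y$ to $Y$.

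Next consider the answer. Let $Y_0\subseteq Y$ be the span of the earlier rotated queries that used the current GOE matrix. These queries also used the current $A_k$, so $(A_k\oplus Z_k)Y_0\subseteq Y$. Write $\mathsf Ou=y_0+y_1$ with $y_0\in Y_0$ and $\Pi y_1\perp\Pi Y_0$. We raise the index from $r$ to $r+1$, and must then add $y=(A_k\oplus Z_k)y_1$. There are two cases.

- If $\Pi y_1=0$, then $y_1\in E_r$ by (14). Hence $y\in E_{r+1}$, and nothing needs to be added.
- Otherwise, normalize so that $\|\Pi y_1\|=1$. The chain property gives $\|\Pi_{r+1}y\|\le\|\Pi_ry_1\|\le\theta$, and $\|\Pi y\|\le\|Z_k\|$. The projection of $G_k\Pi y_1$ onto the complement of $\Pi Y$ in $\mathbb R^D$ is conditionally a centered Gaussian with covariance $I/D$. Hence $\operatorname{dist}(\Pi y,\Pi Y)\to\epsilon$, and (15) holds with probability tending to one.

The number of these operations does not depend on $D$, so (14) persists throughout.

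**Step 4: the output.** Treat $v_\tau$ as one more query, without an answer. Put $x=\mathsf Ov_\tau$, $x^*=v_\tau^*\oplus0$ and $r=r_\tau+p$. Since $\Pi x^*=0$, the invariant gives
$$\|\Pi_rx^*\|\le\|\Pi_r(x-x^*)\|+\theta\|\Pi(x-x^*)\|\le(1+\theta)\|x-x^*\| .$$
For large $D$, with probability at least $\frac12$, Assumption 3.1 holds and the error is at least half the hidden norm. By averaging, some fixed admissible sequence forces this error with probability at least $\frac12$ over the algorithm's own randomness. ∎

## G Proof of the Main Theorem

Put $\ell=\min\{\sqrt K,\ell_0\}$, so that $\Phi\asymp K/\max\{1,\ell\}$.

**Step 1: the lower bound.** Suppose that $m=\lceil C_1\ell_0\rceil$ is at most $c_1\sqrt K$. Then $m\lesssim\max\{1,\ell\}$, and Lemmas 3.6(b) and 3.7 give $\mathcal E\gtrsim\sigma\Phi$.

Otherwise $\ell\gtrsim\sqrt K$, provided $K_0$ is large. Then $\Phi\asymp\sqrt K$, and Lemmas 3.6(a) and 3.7 apply.

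**Step 2: the upper bound.** Let $a=c_3\ell$ for a small absolute constant $c_3$.

If $a<1$, then $\Phi\asymp K$. Use $v_k=\mathrm{Sweep}_{p+1}(v_{k-1},0)$ with $v_{-1}=0$. Lemma A.1(ii) gives
$$\|v_k-v_k^*\|\le(1-c/K)\big(\|v_{k-1}-v_{k-1}^*\|+\sigma\big),$$
so the error is $O(K\sigma)$.

If $a\ge1$, run DCS from $\bar v_0=0$ with
$$j=2p\big\lceil(a^5/K)^{1/3}\big\rceil,\qquad n=\lceil pa/j\rceil .$$
Since $a^2\le K$, we have $j\le4pa$ and $pa\le m\le5pa$. Also $j\le4p\ell'$, where $\ell'=\max\{1,(\ell^5/K)^{1/3}\}$.

By definition, $\ell^2\le K$, $\ell^7\rho^3\le K^2$ and $\ell^3\rho^2\le K$. These imply $\ell^3\rho\le K$ and $\ell^3\ell'\rho^2\le K$. Substituting $\mu=1/(p^2K)$ and $\delta=\rho/(p^3K)$, we find
$$m^2\mu\le25c_3^2,\qquad m^3\delta\le125c_3^3,\qquad m^3j\delta^2\le500c_3^3\,\mu .$$
So (2) holds for small $c_3$. Moreover, $n^3=(m/j)^3\lesssim K/a^2$. Proposition 3.5 now gives
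$$\|v_k-v_k^*\|\lesssim\sigma\big(K/a+\sqrt K\,n^{3/2}\big)\lesssim\sigma K/a\lesssim\sigma\Phi .$$
This proves Theorem 3.8. ∎

**Proof of Corollary 3.9.** Take $j=2p$ and $n=\lfloor cK^{1/3}\rfloor$ with $c$ small. For $\rho=1$,
$$m^2\mu=4n^2/K,\qquad m^3\delta=8n^3/K,\qquad m^3j\delta^2/\mu=16n^3/K .$$
Thus (2) holds, and $pm/\kappa=2n/K\asymp K^{-2/3}$. Proposition 3.5 gives the first claim. The second follows from Theorem 3.8, since $\Phi\asymp K^{5/7}$ at $\rho=1$. ∎
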